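# On the Memory Needed by Adaptive Testing Strategies for Software Reliability Assessment

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive testing strategies such as AT-GD pursue the minimum-variance allocation of tests by consulting two unbounded counters per subdomain. This paper determines how far that overhead can be reduced. The test selectors considered are randomized and time-invariant, and they remember only the current subdomain and one of $S$ register values. The full test log serves only the final estimate. Failure rates lie in a known interval $[a,b]\subset(0,1)$, and performance is measured in the worst case as the number of tests grows. For every fixed interval and profile with at least two subdomains, the least relative excess variance is positive and of order $e^{-2\gamma S}$, with an explicit $\gamma$. When failures become rare at a fixed spread of rates, the least error in the allocation ratios is found exactly. If the profile probabilities also tend to zero, the least excess variance tends to $4Z/(1-Z)^2$, where $Z$ is a Zolotarev number of degree $2S-1$. For rates between $10^{-7}$ and $10^{-5}$, a one-bit register brings the asymptotic variance within 0.6 percent of the optimum.

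**Index Terms**—Adaptive testing, finite memory, optimal allocation, rational approximation, software reliability

## 1 Introduction

Tests of a mission-critical system are expensive, so their distribution over the input domain matters. The fixed distribution that minimizes the variance of the usual reliability estimator is Neyman's optimal allocation (OA) [1]. It depends on the unknown failure rates, and Adaptive Testing (AT) tries to approach it through feedback.

The original AT strategy evaluates future states of a controlled Markov chain [2], which is costly. Lv, Yin and Cai [3] asked whether a cheaper decision rule might settle at a suboptimal allocation. They proposed a gradient rule, AT-GD, which takes $O(m)$ operations per decision for $m$ subdomains. Its proportions approach OA as its estimates approach the true rates. However, AT-GD still reads the numbers of tests and failures in every subdomain, so its state grows without bound.

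This leaves open how much of the testing history a selector needs. The question arises, for example, when the selector must be a small state machine, or when it has no read access to the test database. In this paper the selector keeps the label of the current subdomain and a register with $S$ values. For failure rates in a known interval and a growing number of tests, three results are obtained.

1. No such selector attains OA for all rates in the interval. An explicit lower bound on its loss is given.
2. A simple selector matches this bound up to three register values, and up to a factor depending on the profile and the interval in the case of variance. A register of $\log_2\log(1/\varepsilon)+O(1)$ bits is therefore necessary and sufficient for relative excess variance $\varepsilon$.
3. In the limit of rare failures, the construction is exactly optimal for the allocation ratios, for every $S$ and every profile. It is also exactly optimal for the variance when the profile probabilities tend to zero.

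The main difficulty is that a selector can carry information from one subdomain to the next. The lower bound shows that, in the limits of item 3, doing so gains nothing.

Section 2 states the problem, Section 3 gives the bounds and the construction, and Section 4 gives numerical values. Sections 5 and 6 discuss related work and open questions. The proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Assumptions

The first two assumptions follow [3].

1. The software is frozen. Its input domain has subdomains $D_1,\dots,D_m$, with $m\ge2$ and a known operational profile $p_1,\dots,p_m>0$.
2. A test from $D_i$ fails with probability $\theta_i$, independently of the past. The reliability is $R=1-\sum_i p_i\theta_i$.
3. Every $\theta_i$ lies in a known interval $[a,b]$, with $0<a<b<1$.
4. Tests are chosen by an *$S$-selector*. It consists of an initial distribution and two stochastic matrices $T_0,T_1$ on the states $(i,k)\in\{1,\dots,m\}\times\{1,\dots,S\}$. In state $(i,k)$ it runs a test from $D_i$. It then draws the next state using $T_0$ after a pass and $T_1$ after a failure. The selector may depend on $p$, $a$ and $b$, but it has no clock.
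5. All outcomes are logged. The final estimator can read the log, and the selector cannot.

Write
$$\sigma_i=\sqrt{\theta_i(1-\theta_i)},\qquad x_i=\frac{\theta_i}{1-\theta_i},$$
so that $\sigma_i=\sqrt{x_i}/(1+x_i)$. The odds $x_i$ range over an interval $[x_-,x_+]$. Its *spread* is $\kappa=x_+/x_-$, which is close to $b/a$ when failures are rare.

### 2.2 Distance from the Optimal Allocation

After $t$ tests, let $n_i$ and $F_i$ count the tests and failures in $D_i$. The usual estimator is $R_E=1-\sum_i p_iF_i/n_i$, with $0/0=0$. The selector's state is a finite Markov chain, so the shares $w_i=\lim_t E(n_i)/t$ exist. Define
$$V=\sum_i \frac{p_i^2\sigma_i^2}{w_i}.$$
The following standard facts justify this measure.

**Proposition 1.** *If the selector's chain is irreducible, then $t\,E(R_E-R)^2\to V$. For any selector, estimators $\hat R$ that are unbiased on $[a,b]^m$ satisfy $\liminf_t t\,\mathrm{Var}(\hat R)\ge V$.*

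**Proof.** See Appendix A. □

The OA shares are $w_i^*=p_i\sigma_i/\sum_jp_j\sigma_j$. They give $V_{OA}=(\sum_ip_i\sigma_i)^2$, and
$$\frac{V}{V_{OA}}-1=\sum_i\frac{(w_i^*-w_i)^2}{w_i}.\tag{1}$$
Convergence to OA is examined in [3] through both the variance and the ratios $n_i/n_j$. Accordingly, let
$$\Delta_S=\inf\ \sup_\theta\left(\frac V{V_{OA}}-1\right),\qquad 
\Lambda_S=\inf\ \sup_\theta\ \max_{i,j}\frac{w_i/w_j}{w_i^*/w_j^*}.$$
The infima are over all $S$-selectors and the suprema are over $[a,b]^m$. Both losses are infinite if some share is zero.

## 3 Adaptive Testing with Finite Memory

### 3.1 Zolotarev's Approximation

For rare failures, OA makes $w_i$ nearly proportional to $p_i\sqrt{x_i}$. The shares of a finite selector are rational functions of the odds. This suggests using the best rational approximation of the square root.

**Fact 1** (Zolotarev; see [4, Secs. 50–51] and [5, Sec. 3], with $x=u^2$). *For each integer $d\ge0$ there are $\delta_d\in(0,1)$ and a function*
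$$r_d(x)=C\prod_{j=1}^d\frac{x+e_j}{x+c_j},\qquad C>0,\quad 0<e_1<c_1<\dots<e_d<c_d,$$
*such that*
$$\left|\frac{\sqrt x}{r_d(x)}-1\right|\le\delta_d\quad\text{on }[x_-,x_+].\tag{2}$$
*The error takes the values $\pm\delta_d$, with alternating signs, at $2d+2$ points of this interval. Moreover, $\delta_d=2\sqrt{Z_{2d+1}}/(1+Z_{2d+1})$, where the Zolotarev numbers $Z_k\in(0,1)$ satisfy*
$$Z_k=4e^{-k\gamma}\prod_{j\ge1}\left(\frac{1+e^{-4jk\gamma}}{1+e^{-(4j-2)k\gamma}}\right)^4,\qquad e^{-k\gamma}\le Z_k\le4e^{-k\gamma}.\tag{3}$$

Here
$$\gamma=\frac{\pi^2}{\mu(\kappa^{-1/2})},\qquad \mu(y)=\frac\pi2\,\frac{K(\sqrt{1-y^2})}{K(y)}\le\ln\frac4y,$$
and $K$ is the complete elliptic integral of the first kind. Explicit formulas for $e_j$ and $c_j$ are in [5, Eq. (3.6)]. Note that $\delta_d$ depends only on $d$ and $\kappa$.

With $p_{\max}=\max_ip_i$, put
$$\lambda_d=\frac{1+\delta_d}{1-\delta_d},\qquad q=\frac{p_{\max}\sqrt\kappa}{p_{\max}\sqrt\kappa+1-p_{\max}},\qquad G(\delta)=\frac{(1-q)^2\delta^2}{1-\delta^2+2q\delta^2}.$$
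The number $q<1$ bounds the share that OA can give to one subdomain.

### 3.2 Lower Bound

**Theorem 1.** *Under Assumptions 1–5, for every $S\ge1$,*
$$\Lambda_S\ge(1-b)^2\lambda_{S-1},\qquad 1+\Delta_S\ge(1-b)^3\bigl(1+G(\delta_{S-1})\bigr),\tag{4}$$
*and*
$$\Lambda_S\ge\lambda_{S+1}>1,\qquad \Delta_S\ge G(\delta_{S+1})>0.\tag{5}$$

**Proof.** See Appendix B. □

The bounds (4) are the stronger ones when failures are sufficiently rare. The bounds (5) are nontrivial on every interval.

### 3.3 A Matching Strategy

#### 3.3.1 Test Case Selection Scheme

The zeros and poles of $r_d(x)/x$ interlace. Hence, as checked in Appendix C,
$$r_d(x)=\beta_0+\sum_{j=1}^d\beta_j\frac{x}{x+c_j},\qquad\beta_0,\dots,\beta_d>0.\tag{6}$$
Each fraction $x/(x+c_j)$ is the probability of one outcome of a race between failures and passes. A race needs only one register value. Let $\beta=\sum_{j=0}^d\beta_j$. A random choice among the races then produces an event of probability $r_d(x)/\beta$, and this event can trigger a long run of tests.

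#### 3.3.2 AT-FM Algorithm

The resulting strategy is called Adaptive Testing with Finite Memory (AT-FM). Its register values are *hold* and *probe* $1,\dots,d$. It has one further parameter $L\ge1$.

1. Start a visit by choosing $D_i$ with probability $p_i$.
2. Enter *hold* with probability $\beta_0/\beta$, or *probe* $j$ with probability $\beta_j/\beta$.
3. In *probe* $j$, run a test from $D_i$. After a failure, enter *hold* with probability $1/(1+c_j)$. After a pass, end the visit with probability $c_j/(1+c_j)$. Otherwise stay in *probe* $j$.
4. In *hold*, run a test from $D_i$ and end the visit with probability $1/L$. Otherwise stay in *hold*.
5. When a visit ends, return to Step 1. After $t$ tests, report $R_E$.

Steps 1 and 2 run no test and are part of a state transition, so AT-FM is a $(d+1)$-selector. Its *gated* version uses one more register value. It runs one test between Steps 1 and 2, and ends the visit if that test fails. Both chains are irreducible.

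#### 3.3.3 Asymptotic Analysis

Let $\varphi(y)=(y-1)^2/(4y)$, so that
$$\varphi(\lambda_d)=\frac{\delta_d^2}{1-\delta_d^2}=\frac{4Z_{2d+1}}{(1-Z_{2d+1})^2}.\tag{7}$$

**Theorem 2.** *Under Assumptions 1–5,*
$$\Lambda_S\le\frac{\lambda_{S-1}}{1-b}\quad(S\ge1),\qquad \Lambda_S\le\lambda_{S-2}\quad(S\ge2),\qquad\Delta_S\le\varphi(\Lambda_S).$$
*The two bounds on $\Lambda_S$ are obtained from AT-FM and its gated version, respectively, as $L\to\infty$.*

**Proof.** See Appendix C. □

**Corollary 1 (exact limits).** *Fix $S$ and $\kappa$, and let $b\to0$. Then $\Lambda_S\to\lambda_{S-1}$, uniformly over all profiles with $m\ge2$. If also $p_{\max}\to0$, then*
$$\Delta_S\to\frac{4Z_{2S-1}}{(1-Z_{2S-1})^2}.$$

**Proof.** Combine (4), Theorem 2 and (7). For the second claim, $q\to0$, so $G(\delta)\to\delta^2/(1-\delta^2)$. □

**Corollary 2 (exact exponent).** *For every profile and interval as in Section 2.1,*
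$$\tfrac12(1-q)^2e^{-(2S+3)\gamma}\le\Delta_S\le64\,e^{-(2S-3)\gamma},$$
*where the upper bound requires $(2S-3)\gamma\ge\ln8$. Thus, for fixed $p,a,b$ and $\varepsilon\to0$, the least $S$ with $\Delta_S\le\varepsilon$ is*
$$\frac{\ln(1/\varepsilon)}{2\gamma}+O(1).$$

**Proof.** For the lower bound, use (5), $G(\delta)\ge(1-q)^2\delta^2/2$, $\delta_d^2\ge Z_{2d+1}$ and (3). For the upper bound, the stated condition gives $S\ge2$ and $Z_{2S-3}\le1/2$. Theorem 2 and (7) then give $\Delta_S\le16Z_{2S-3}$, and (3) applies. □

The coefficient $1/(2\gamma)$ is at most $\ln(16\kappa)/(4\pi^2)$, so it grows only logarithmically with the spread.

## 4 Numerical Illustration

### 4.1 Values of the Limit

Table 1 evaluates the limit in Corollary 1 from (3). With $S=1$, the optimum in this limit is attained by operational testing, for which $w_i=p_i$.

TABLE 1
Least Worst-Case Relative Excess Variance as $b\to0$ and $p_{\max}\to0$

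| Spread $\kappa$ | $S=1$ | $S=2$ | $S=3$ | $S=4$ |
|---|---|---|---|---|
| $10^2$ | 2.025 | $5.2\times10^{-3}$ | $2.5\times10^{-5}$ | $1.2\times10^{-7}$ |
| $10^4$ | 24.5 | 0.12 | $4.2\times10^{-3}$ | $1.6\times10^{-4}$ |
| $10^6$ | 249.5 | 0.57 | $4.3\times10^{-2}$ | $3.9\times10^{-3}$ |

### 4.2 A One-Bit Strategy

The simulation in [3] uses failure rates between $10^{-7}$ and $10^{-5}$. On this interval, operational testing can have about three times the variance of OA. A 2-selector with round parameters removes almost all of this excess.

Choose a subdomain from the profile and start in *probe*. After a pass in *probe*, end the visit with probability $4\times10^{-6}$. After a failure in *probe*, enter *hold*, with $L=4\times10^6$. The mean length of a visit is
$$\ell(\theta)=\frac{1+4\times10^6\,\theta}{\theta+4\times10^{-6}(1-\theta)},$$
and $w_i\propto p_i\ell(\theta_i)$ as in Appendix C.

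Put $\theta=10^{-6}y^2$. Up to a constant and a factor between $1$ and $(1-b)^{-3/2}$, the ratio $\ell/\sigma$ equals
$$\psi(y)=\frac{1+4y^2}{y(4+y^2)},\qquad 10^{-1/2}\le y\le10^{1/2}.$$
On $[1,\sqrt{10}]$, the function $\psi$ rises from 1 to a maximum below $1.073$ at $y^2=(13+\sqrt{105})/8$. It then falls to $41/(14\sqrt{10})$. Since $\psi(1/y)=1/\psi(y)$, the ratio $\max\psi/\min\psi$ is $1960/1681$.

All allocation ratios are therefore correct within a factor $1.166$. By (C.1) in Appendix C,
$$V\le\bigl(1+\varphi(1.166)\bigr)V_{OA}<1.006\,V_{OA}$$
for every profile and all rates in the interval. This is a long-run statement. Visits last on the order of $10^6$ tests, and the limit is approached only after each subdomain has had many visits.

## 5 Related Work

First, this work is related to strategies that learn the optimal allocation. Besides [2] and [3], these include the procedure of Étoré and Jourdain [6] and the recent posterior sampling rule TS-Neyman [7]. Carpentier and Munos [8] proved a lower bound of order $m^{1/3}t^{-4/3}$ on a proxy for the excess error, and matched it up to a logarithmic factor. These methods keep running statistics for every stratum, and the loss bounded in [8] is $o(1/t)$. The loss studied here is caused by bounded memory and persists at order $1/t$.

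Second, it is related to inference with finite memory, which is surveyed in [9]. Cover and Hellman [10] solved the two-armed bandit problem for time-invariant finite controllers, and the selector model is of their type. Their objective is to use the better arm, whereas OA requires shares that follow a prescribed function of the rates. Leighton and Rivest [11] showed that an $S$-state randomized machine can estimate a probability with worst-case mean squared error of order $1/S$, and no better. The use of the Markov chain tree theorem for a memory lower bound comes from their work. An exponential rate is possible here because only the time average of the state must be accurate.

Third, Mossel and Peres [12] showed that finite automata can simulate only rational functions of a coin's bias. This is the closest precedent for the qualitative fact that finite memory cannot attain OA. It does not give the loss at a given size.

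Finally, Fact 1 is classical, and the weights in Lemma 2 come from the usual alternation argument of approximation theory. Taking products of extremal measures is in the spirit of Newman and Shapiro [13]. The contributions of this paper are the lower bound for selectors that couple all subdomains and the construction that meets it with the same register. To the best of the author's knowledge, this trade-off between memory and variance has not been determined before.

## 6 Conclusions and Future Work

For failure rates in a known interval, the counters read by AT-GD can be replaced by a register of $\log_2\log(1/\varepsilon)+O(1)$ bits, at a relative cost $\varepsilon$ in asymptotic variance. No time-invariant selector does better. For rare failures and small profile probabilities, the best variance for each register size is given by a Zolotarev number.

The exact value of $\Delta_S$ for a fixed profile remains open. The results also do not cover selectors with a clock, or small budgets, where long visits can be harmful. A joint bound in memory and budget would be a natural next step.

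## APPENDIX A

**Proof of Proposition 1.** Let $M_i=F_i-n_i\theta_i$. These are martingales in $t$, and at most one of them moves at each test. Hence $E(M_i^2)=\sigma_i^2E(n_i)$ and $E(M_iM_j)=0$ for $i\ne j$.

Suppose that the chain is irreducible, so that $w_i>0$. Fix $0<\varepsilon<w_i$. On the event $|n_i/t-w_i|\le\varepsilon$,
$$\left|\frac{F_i}{n_i}-\theta_i-\frac{M_i}{tw_i}\right|\le\frac{\varepsilon|M_i|}{tw_i(w_i-\varepsilon)}.$$
Off this event the left side is at most $1+1/w_i$. For a finite irreducible chain, the complement has exponentially small probability. Since $\varepsilon$ is arbitrary, the left side has $L^2$ norm $o(t^{-1/2})$. The first claim follows by orthogonality.

For the second claim, the score for $\theta_i$ is $M_i/\sigma_i^2$. Differentiating $E(\hat R)=R$ gives $\mathrm{Cov}(\hat R,M_i)=-p_i\sigma_i^2$. Bessel's inequality yields $\mathrm{Var}(\hat R)\ge\sum_ip_i^2\sigma_i^2/E(n_i)$. □

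## APPENDIX B

The proof of Theorem 1 uses three lemmas. The first describes the shares that a selector can produce.

**Lemma 1.** *If all entries of $T_0$ and $T_1$ are positive, then $w_i\propto(1+x_i)P_i(x_1,\dots,x_m)$. Here $P_i$ is a nonzero polynomial with nonnegative coefficients, of degree at most $S-1$ in $x_i$ and at most $S$ in each other variable.*

**Proof.** Consider the spanning trees directed toward a given state, and give each tree the product of the transition probabilities on its edges. The Markov chain tree theorem [11], [14] states that the stationary probability of the state is proportional to the sum of these weights.

An edge leaving a state of $D_j$ has probability $(\alpha+\alpha'x_j)/(1+x_j)$, where $\alpha$ and $\alpha'$ are entries of $T_0$ and $T_1$. A tree rooted at a state of $D_i$ has $S-1$ edges leaving states of $D_i$, and $S$ edges leaving states of each other subdomain. Multiply all tree weights by $\prod_j(1+x_j)^S$ and sum over the roots belonging to $D_i$. □

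Now fix $d$, and write $\delta=\delta_d$ and $\lambda=\lambda_d$. Let $X=\{\xi_0<\dots<\xi_{2d+1}\}$ be the alternation points of Fact 1. Define $s:X\to\{-1,1\}$ by $\sqrt x/r_d(x)=1+s(x)\delta$.

**Lemma 2.** *There are positive weights $\nu$ on $X$ such that, for polynomials $g$,*
$$\sum_{x\in X}\nu(x)\,(s(x)+\delta)\,g(x)=0\qquad\text{if }\deg g\le d,\tag{B.1}$$
$$\sum_{x\in X}\nu(x)\,s(x)\sqrt x\,g(x)=C\,g_{d+1}\qquad\text{if }\deg g\le d+1,\tag{B.2}$$
*where $g_{d+1}$ is the coefficient of $x^{d+1}$ in $g$.*

**Proof.** Write $r_d=A/B$, with $A=C\prod_j(x+e_j)$ and $B=\prod_j(x+c_j)$. The polynomial $uB(u^2)-A(u^2)$ has degree $2d+1$. By alternation, all its roots lie strictly between $\sqrt{\xi_0}$ and $\sqrt{\xi_{2d+1}}$. It is negative at $0$, so $s(\xi_l)=(-1)^{l+1}$.

Put $\omega(\xi_l)=\prod_{k\ne l}|\xi_l-\xi_k|^{-1}$. Then $s(\xi_l)\omega(\xi_l)=\prod_{k\ne l}(\xi_l-\xi_k)^{-1}$. By Lagrange interpolation, $\sum_Xs\omega H$ is the coefficient of $x^{2d+1}$ in $H$ whenever $\deg H\le2d+1$.

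Define $\nu=\omega B/(1+s\delta)$. Since $s+\delta=s(1+s\delta)$, on $X$ there holds
$$\nu\,(s+\delta)=s\omega B,\qquad \nu\,s\sqrt x=s\omega A.$$
Taking $H=Bg$ gives (B.1), and taking $H=Ag$ gives (B.2). □

The next lemma handles all subdomains at once.

**Lemma 3.** *Let $v>0$ on $X$, with $\max v/\min v\le\sqrt\kappa$. For each $i$, let $N_i$ be a finite nonempty sum of terms $\prod_jh_j(x_j)$, with all factors positive on $X$. Suppose that in each term of $N_i$:*

*(a) $h_i(x)$ and $h_i(x)v(x)/\sqrt x$ are polynomials of degree at most $d$;*

*(b) for $j\ne i$, $h_j(x)v(x)/\sqrt x$ is a polynomial of degree at most $d+1$ with nonnegative coefficients.*

*For $\mathbf x\in X^m$, define probability vectors by $u_i\propto N_i(\mathbf x)$ and $u_i^*\propto p_iv(x_i)$. Then*
$$Q:=\max_{\mathbf x}\sum_i\frac{(u_i^*-u_i)^2}{u_i}\ge G(\delta),\qquad D:=\max_{\mathbf x}\max_{i,j}\frac{u_iu_j^*}{u_ju_i^*}\ge\lambda.$$

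**Proof.** Jointly draw indices $I$ and $J$, a term $\tau$ of $N_I$, and a point $\mathbf x\in X^m$, with probability proportional to
$$\tau(\mathbf x)\,p_Jv(x_J)\prod_l\nu(x_l).$$
Given $\mathbf x$, the indices $I$ and $J$ are independent, with laws $u$ and $u^*$. Since every $u_i^*\le q$, it follows that $q':=\Pr(I=J)\le q$.

Given $(I,\tau,J)$, the coordinates of $\mathbf x$ are independent. There are two cases.

- If $I\ne J$, the law of $x_I$ is proportional to $\nu h_I$, and that of $x_J$ to $\nu h_Jv$. By (a) and (B.1), $s(x_I)$ has mean $-\delta$. By (b) and (B.2), $s(x_J)$ has nonnegative mean.
- If $I=J$, the law of $x_I$ is proportional to $\nu h_Iv$. By (a) and (B.2), $s(x_I)$ has mean $0$.

Put $f_i=s(x_i)+\delta$, so that $f_i^2=1+\delta^2+2\delta s(x_i)$. The two cases give
$$E(f_J-f_I)\ge(1-q')\delta,\qquad E(f_I^2)=1-\delta^2+2q'\delta^2.$$
On the other hand, the Cauchy–Schwarz inequality gives
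$$E(f_J-f_I\mid\mathbf x)=\sum_i(u_i^*-u_i)f_i\le\sqrt{Q\,E(f_I^2\mid\mathbf x)}.$$
Taking expectations and applying Jensen's inequality,
$$Q\ge\frac{(1-q')^2\delta^2}{1-\delta^2+2q'\delta^2}.$$
The right side decreases in $q'$, so $Q\ge G(\delta)$.

For the second claim, define
$$\Omega=\{s(x_1)=-1,\ s(x_2)=1\},\qquad \Omega'=\{s(x_1)=1,\ s(x_2)=-1\},$$
and let $\pi_{ij}(\cdot)=\Pr(I=i,\ J=j,\ \cdot)$. The first case above, with conditional independence, gives
$$\pi_{12}(\Omega)\ge\lambda\,\pi_{12}(\Omega'),\qquad\pi_{21}(\Omega')\ge\lambda\,\pi_{21}(\Omega).$$
At each $\mathbf x$, the ratio $\pi_{12}/\pi_{21}=u_1u_2^*/(u_2u_1^*)$ lies in $[1/D,D]$. Therefore
$$D\,\pi_{21}(\Omega)\ge\pi_{12}(\Omega)\ge\lambda\,\pi_{12}(\Omega')\ge\frac\lambda D\,\pi_{21}(\Omega')\ge\frac{\lambda^2}D\,\pi_{21}(\Omega).$$
As $\pi_{21}(\Omega)>0$, this proves $D\ge\lambda$. □

**Proof of Theorem 1.** First suppose that $T_0$ and $T_1$ have positive entries, and take $P_i$ from Lemma 1.

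For (4), apply Lemma 3 with $d=S-1$, $v(x)=\sqrt x$ and $N_i=P_i$. The terms are the nonzero monomials of $P_i$, and the degree bounds of Lemma 1 give (a) and (b). The true shares satisfy $w_i\propto(1+x_i)u_i$ and $w_i^*\propto u_i^*/(1+x_i)$. Since $1\le1+x_i\le1/(1-b)$,
$$\frac V{V_{OA}}=\frac{\Bigl(\sum_i(1+x_i)u_i\Bigr)\Bigl(\sum_i\dfrac{u_i^{*2}}{(1+x_i)^3u_i}\Bigr)}{\Bigl(\sum_i\dfrac{u_i^*}{1+x_i}\Bigr)^2}\ge(1-b)^3\sum_i\frac{u_i^{*2}}{u_i}.$$
The last sum has maximum $1+Q$ over $X^m$. Likewise,
$$\frac{w_iw_j^*}{w_jw_i^*}=\left(\frac{1+x_i}{1+x_j}\right)^2\frac{u_iu_j^*}{u_ju_i^*}\ge(1-b)^2\,\frac{u_iu_j^*}{u_ju_i^*}.$$
Lemma 3 now gives the bounds in (4) for this selector.

For (5), take
$$d=S+1,\qquad v(x)=\frac{\sqrt x}{1+x},\qquad N_i=(1+x_i)P_i\prod_j(1+x_j).$$
Then $u=w$ and $u^*=w^*$. Expand $P_i$ into monomials. Up to positive constants, the factor in $x_i$ is $(1+x)^2x^k$ with $k\le S-1$. Each other factor is $(1+x)x^k$ with $k\le S$. Thus (a) and (b) hold, and Lemma 3 and (1) give the bounds in (5).

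Finally, consider an arbitrary selector, with initial distribution $\rho$ and transition matrix $T$ under $\theta$. Let $\rho_\varepsilon$ be the mixture of $\rho$ and the uniform distribution with weights $1-\varepsilon$ and $\varepsilon$. Modify the selector to restart from $\rho_\varepsilon$ with probability $\varepsilon$ after each test. The result is an $S$-selector with positive entries, and its stationary distribution is
$$\rho_\varepsilon\,\varepsilon\sum_{k\ge0}(1-\varepsilon)^kT^k.$$
Cesàro convergence implies Abel convergence, so this tends to $\lim_t t^{-1}\sum_{k<t}\rho T^k$ as $\varepsilon\to0$. Hence the modified shares converge to the original shares for each $\theta$.

Each bound above concerns a maximum over a finite set $X^m$ that does not depend on the selector. Both losses are continuous in $w$, with values in $[0,\infty]$. The bounds therefore pass to the limit. □

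## APPENDIX C

**Proof of Theorem 2.** The function $r_d(x)/x$ vanishes at infinity and has simple poles at $0,-c_1,\dots,-c_d$. Its residue at $0$ is $\beta_0=r_d(0)>0$. Its residue at $-c_j$ is
$$\beta_j=\frac{C\prod_k(e_k-c_j)}{(-c_j)\prod_{k\ne j}(c_k-c_j)}.$$
The numerator and the denominator each have exactly $j$ negative factors, so $\beta_j>0$. This proves (6).

Consider a visit of AT-FM to a subdomain with rate $\theta$ and odds $x$. From *probe* $j$, it reaches *hold* with probability
$$\frac{\theta}{\theta+(1-\theta)c_j}=\frac x{x+c_j}.$$
By (6), the visit reaches *hold* with probability $r_d(x)/\beta$. It then stays there for $L$ tests on average. The mean number of probe tests is bounded on $[a,b]$ and does not depend on $L$. The mean visit length is thus
$$\ell(\theta)=\frac{L\,r_d(x)}\beta+O(1),$$
uniformly in $\theta$ as $L\to\infty$.

Visits are independent and identically distributed, so the renewal-reward theorem gives $w_i\propto p_i\ell(\theta_i)$. Consequently $w_i/w_i^*$ is proportional to
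$$\frac{\beta\,\ell(\theta_i)}{L\,\sigma_i}=(1+x_i)\frac{r_d(x_i)}{\sqrt{x_i}}+O(1/L).$$
By (2), the leading term varies by a factor of at most $\lambda_d/(1-b)$. Taking $d=S-1$ and $L\to\infty$ proves the first bound.

In the gated version, the probability of reaching *hold* is multiplied by $1-\theta_i=1/(1+x_i)$. The leading term becomes $r_d(x_i)/\sqrt{x_i}$, which varies by a factor of at most $\lambda_d$. Taking $d=S-2$ proves the second bound.

The third bound is Kantorovich's inequality. Suppose that all the numbers $y_i=w_i/w_i^*$ lie in $[y,\Lambda y]$. Then $y_i+\Lambda y^2/y_i\le(1+\Lambda)y$. Average this with weights $w_i^*$, using $\sum_iw_i^*y_i=1$ and $\sum_iw_i^*/y_i=V/V_{OA}$. The inequality of arithmetic and geometric means then gives
$$\frac V{V_{OA}}\le\frac{(1+\Lambda)^2}{4\Lambda}=1+\varphi(\Lambda).\tag{C.1}$$
Since $\varphi$ is continuous and increasing on $[1,\infty)$, it follows that $\Delta_S\le\varphi(\Lambda_S)$. □
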